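# A SHORT PROOF OF THE ANSARI–YANG–YAO EXISTENCE THEOREM FOR IMPLICIT VECTOR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ansari, Yang and Yao proved that an implicit vector variational problem is solvable under diagonal convexity, continuity on polytopes, a closedness condition along segments and a coercivity condition. We give a direct proof under the same hypotheses. On each polytope, we move every point towards a centre of mass of the points that improve on it. The fixed points of this explicit map are exactly the solutions on the polytope, and a cluster point of such solutions solves the whole problem. The only non-elementary fact used is Brouwer's fixed point theorem. The spaces need not be Hausdorff or locally convex.

## 1. INTRODUCTION

Variational inequalities, saddle points and Nash equilibria can all be treated as implicit variational problems (see Mosco [11]). In 2001, Ansari, Yang and Yao [1] studied these problems for bifunctions with values in an ordered topological vector space. They deduced their main existence result [1, Theorem 3.1] from an intersection lemma of Chowdhury and Tan [6], a variant of a lemma of Brézis, Nirenberg and Stampacchia [3]. The standard route from Brouwer's theorem to such a lemma passes through the Knaster–Kuratowski–Mazurkiewicz (for short, KKM) theorem [9] and Fan's lemma [7]. For semicontinuous problems on compact sets, one may instead follow Browder [5] and use a finite subcover and a partition of unity. László [10, Theorem 3.1] carries out both the KKM argument and Browder's argument for vector equilibrium problems.

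In this paper, we prove [1, Theorem 3.1] with its convexity, continuity, closedness and coercivity hypotheses unchanged. Both methods above first handle finitely many test points and need a compactness argument to reach a whole polytope. We observe that this stage can be omitted. The bifunctions in [1] are continuous on polytopes, so one integral handles all the test points of a polytope at once. What remains is one fixed point formula and one passage to a subnet. The other results of [1], including those on duality, are not considered here.

The ideas behind the formula come from game theory. It is modelled on the map of Nash [12]. Becker and Chakrabarti [2] applied Brouwer's theorem to better-response maps in games with a continuum of strategies, and Hofbauer, Oechssler and Riedel [8] studied an integral form of the dynamics associated with Nash's map. Our weight, the distance to the complement of the graph of a preference relation, was used by Shafer and Sonnenschein [13] together with Kakutani's theorem. The limit over polytopes is the idea of [3], expressed with nets. Our contribution is to combine these devices into a proof that needs no KKM theory and no partition of unity.

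## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real topological vector spaces, $K$ is a non-empty convex subset of $X$, and $C\subset Y$ is a closed convex cone with $\operatorname{int}C\neq\emptyset$ which is *proper*, that is, $C\neq Y$. Then $\operatorname{int}C$ is convex and $\operatorname{int}C+C\subset\operatorname{int}C$. We write $\mathcal F(K)$ for the family of non-empty finite subsets of $K$, $co(A)$ for the convex hull of $A$, and $[x,y]$ for $co(\{x,y\})$. A *polytope* is the convex hull of a non-empty finite set.

Let $\varphi,g:K\times K\to Y$ and put $F=\varphi+g$. The *implicit vector variational problem* (for short, IVVP) asks for $\bar x\in K$ such that

$$F(\bar x,\bar x)-F(\bar x,y)\notin\operatorname{int}C,\quad\text{for all }y\in K. \tag{1}$$

As in [1], $\varphi$ is *$C$-diagonally convex* if

$$\varphi(x,x)-\sum_i\lambda_i\varphi(x,y_i)\notin\operatorname{int}C$$

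for every finite convex combination $x=\sum_i\lambda_iy_i$ of points of $K$, and $g$ is *strongly $C$-diagonally convex* if

$$\sum_i\lambda_i g(x,y_i)-g(x,x)\in C$$

for every such combination.

We need two classical finite-dimensional facts. The first is Brouwer's theorem.

**Lemma 2.1.** [4] Every continuous map of a non-empty compact convex subset of a Euclidean space into itself has a fixed point.

The second locates a centre of mass. Integrals over a polytope are taken with respect to Lebesgue measure on its affine hull (the unit mass, if the polytope is a point).

**Lemma 2.2.** Let $P$ be a polytope in a Euclidean space and let $\rho:P\to[0,\infty)$ be continuous with $m=\int_P\rho(y)\,dy>0$. Then $c=m^{-1}\int_P\rho(y)\,y\,dy$ lies in the convex hull of $W=\{y\in P:\rho(y)>0\}$.

*Proof.* The case of a point is trivial, so we may assume that the affine hull of $P$ is $\mathbb R^n$, $n\ge1$. If $c\notin co(W)$, separation in $\mathbb R^n$ gives $u\neq0$ with $u\cdot(y-c)\ge0$ on $W$. Since hyperplanes are null sets, the inequality is strict almost everywhere on $W$. As $m>0$, we get $\int_P\rho(y)\,u\cdot(y-c)\,dy>0$. But this integral is zero by the definition of $c$. □

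## 3. EXISTENCE RESULTS

The following statement is [1, Theorem 3.1].

**Theorem 3.1.** Let $X$, $Y$, $K$ and $C$ be as in Section 2, let $\varphi,g:K\times K\to Y$, and put $F=\varphi+g$. Suppose that:

(i) $\varphi$ is $C$-diagonally convex.

(ii) $g$ is strongly $C$-diagonally convex.

(iii) $\varphi$ and $g$ are continuous on $co(A)\times co(A)$ for every $A\in\mathcal F(K)$.

(iv) Whenever $x,y\in K$ and a net $\{x_\alpha\}$ in $K$ converges to $x$ and satisfies

$$F(x_\alpha,x_\alpha)-F(x_\alpha,z)\notin\operatorname{int}C,\quad\text{for all }\alpha\text{ and all }z\in[x,y],$$

then $F(x,x)-F(x,y)\notin\operatorname{int}C$.

(v) For some closed compact subset $B$ of $K$ and some $\tilde y\in B$,

$$F(x,x)-F(x,\tilde y)\in\operatorname{int}C,\quad\text{for all }x\in K\setminus B.$$

Then some $\bar x\in B$ solves IVVP.

*Proof.* Write $y\prec x$ if $F(x,x)-F(x,y)\in\operatorname{int}C$. We first note that

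$$x\notin co(\{y\in K:y\prec x\}),\quad\text{for all }x\in K. \tag{2}$$

Indeed, if $x=\sum_i\lambda_iy_i$ were a convex combination of points $y_i\prec x$, then by (ii)

$$\varphi(x,x)-\sum_i\lambda_i\varphi(x,y_i)=\sum_i\lambda_i\big[F(x,x)-F(x,y_i)\big]+\Big[\sum_i\lambda_ig(x,y_i)-g(x,x)\Big]$$

would belong to $\operatorname{int}C+C\subset\operatorname{int}C$, contrary to (i).

*A solution on each polytope.* Let $A\in\mathcal F(K)$ and $P=co(A\cup\{\tilde y\})$. Give the linear span of $P$ a Euclidean norm. Its inclusion into $X$ is continuous, because the vector operations of $X$ are continuous. Hence, by (iii), the set

$$R=\{(x,y)\in P\times P:y\not\prec x\}$$

is closed in the Euclidean topology. By (2), it contains the diagonal. So $w(x,y)=\operatorname{dist}((x,y),R)$ is uniformly continuous on $P\times P$, and it is positive exactly when $y\prec x$. Consider the continuous map

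$$N(x)=\frac{x+\int_P w(x,y)\,y\,dy}{1+\int_P w(x,y)\,dy},\qquad x\in P. \tag{3}$$

If no $y\in P$ satisfies $y\prec x$, then $N(x)=x$. Otherwise $m=\int_Pw(x,y)\,dy>0$ by continuity, and Lemma 2.2 gives

$$N(x)=\frac{x+mc}{1+m},\quad\text{where }c\in co(\{y\in P:y\prec x\}).$$

In this case $N(x)\in P$, and $N(x)\ne x$ because $c\neq x$ by (2). Thus $N$ maps $P$ into itself, and a fixed point $x_A\in P$, which exists by Lemma 2.1, satisfies

$$z\not\prec x_A,\quad\text{for all }z\in co(A\cup\{\tilde y\}). \tag{4}$$

*Passage to the limit.* Since $\tilde y\not\prec x_A$, condition (v) gives $x_A\in B$. Direct $\mathcal F(K)$ by inclusion. As $B$ is compact, the net $\{x_A\}$ has a subnet $\{x_{A_\alpha}\}$ converging to some $\bar x\in B$. Let $y\in K$. From some index on, $A_\alpha$ contains both $\bar x$ and $y$, and then (4) gives $z\not\prec x_{A_\alpha}$ for all $z\in[\bar x,y]$. Applying (iv) to this tail of the subnet, we obtain $y\not\prec\bar x$. This proves (1). □

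**Remark 3.1.** Traced back to Brouwer's theorem, the route of [1] involves three successive intersection results: one for finitely many test points (the KKM theorem), one for all points of a polytope (Fan's lemma), and one for all points of $K$ (the Chowdhury–Tan lemma). The hypotheses of the last must then be verified for IVVP. Formula (3) replaces the first two results, and the final paragraph of the proof replaces the third together with its verification.

**Remark 3.2.** The saving comes from using the continuity in (iii) in both variables. If one weakens (iii) and assumes only that the sets $T(y)=\{x\in P:y\not\prec x\}$, $y\in P$, are closed in each polytope $P\subset K$, then the theorem remains true, but we return to Browder's finite selection [5] to obtain (4). If (4) had no solution, then by compactness finitely many sets $T(y_1),\dots,T(y_k)$ would have empty intersection. With $d_i(x)=\operatorname{dist}(x,T(y_i))$, the map $x\mapsto\sum_id_i(x)y_i\big/\sum_id_i(x)$ would have a fixed point in $P$, contrary to (2).

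**Remark 3.3.** Every proof of Theorem 3.1 also yields Brouwer's theorem, by a classical argument. Let $h$ be a continuous self-map of a non-empty compact convex set $K\subset\mathbb R^n$. Take $Y=\mathbb R$, $C=\mathbb R_+$, $B=K$, $g=0$ and $\varphi(x,y)=(x-h(x))\cdot(y-x)$. Conditions (i)–(v) hold, and (1) with $y=h(\bar x)$ reads $\|\bar x-h(\bar x)\|^2\le0$. So Lemma 2.1 is already needed for finite-dimensional scalar problems.
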